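# SEE-Net: Stale Checkpoints Suffice for Exploration in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that a bandit learner can explore by acting greedily with an outdated model. In round $t$ it plays the favorite arm of a random earlier checkpoint, drawn so that the checkpoint predates round $s$ with probability about $\sqrt{s/t}$. It computes no confidence bound and perturbs no reward. For contextual bandits, we combine this rule with the exploitation and residual networks of EE-Net. For every distribution of $n$-arm sets, and noise of non-vanishing variance, the regret is $\widetilde O(\sqrt{\min\{n,\Gamma\}\,\Gamma T})$, where $\Gamma$ is the effective dimension of the gradient features. This is minimax optimal up to logarithms for fixed $n$, and it needs no diversity of contexts. For ordinary bandits, follow-the-leader applied to the first $\lfloor tU^2\rfloor$ rounds, with $U$ uniform on $[0,1]$, has regret $\widetilde O(n\sqrt T)$ for all bounded rewards and has no parameters. Finally, the square-root law is the only one that achieves this, at every time scale and up to logarithms. Drawing checkpoints uniformly gives regret $\Omega(T/\log T)$.

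## 1 Introduction

In a contextual bandit, a learner repeatedly sees $n$ arms, plays one, and observes only that arm's reward. Always playing the arm with the best predicted reward can fail permanently, because an underestimated arm is never tried again. The standard remedies add a device to the predictor: forced random play, an upper confidence bound (UCB), Thompson sampling (TS), or probabilities computed from estimated gaps. For neural networks, UCB and TS are built from a Gram matrix of gradients (Zhou et al., 2020; Zhang et al., 2021).

EE-Net (Ban et al., 2022) set out to do without these devices. It trains a second network on the residuals of the first and plays the arm with the best combined score. The question behind it is whether models trained only to predict can explore. The regret bound stated there does not settle this, because it involves no measure of the complexity of the reward function. If mean rewards are independent random bits on so many separated arms that none repeats, every learner has linear regret. Moreover, a good residual model only makes the score a better predictor, so the policy appears to be greedy after all.

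One line of that algorithm is not greedy: in each round, the parameters are drawn uniformly from all earlier checkpoints. This step was introduced for the analysis, and the journal version drops it (Ban et al., 2026). We show that it is an exploration mechanism in its own right, once the uniform law is replaced by the **square-root law**
$$\mathbb P(\text{the checkpoint used in round }t\text{ predates round }s)\approx\sqrt{s/t}.$$
The intuition is as follows. Estimation noise keeps an arm with gap $\Delta$ in contention until about round $1/\Delta^2$. Old checkpoints therefore keep playing it with probability about $1/(\Delta\sqrt t)$. This is the probability that inverse gap weighting prescribes (Abe and Long, 1999), and it arises here without estimating any gap.

Our contributions are:

1. We propose SEE-Net (Stale EE-Net) and prove regret $\widetilde O(\sqrt{\min\{n,\Gamma\}\Gamma T})$ for every distribution of arm sets (Theorem 1). To our knowledge, this is the first such guarantee for greedy play of models fitted to unperturbed rewards.
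2. For ordinary bandits, we prove that staleness alone repairs follow-the-leader, even though each checkpoint uses all the data before it (Theorem 2).
3. We prove that in this setting the square-root law is necessary, and that the uniform law has nearly linear regret (Theorem 3).

Section 3 defines the problem, Section 4 gives the algorithms, and Section 5 states the results. Complete proofs are in the appendices.

## 2 Related Work

**Neural and kernel bandits.** NeuralUCB, NeuralTS and reward perturbation (Jia et al., 2022) have regret $\widetilde O(\tilde d\sqrt T)$ for effective dimension $\tilde d$. Elimination with explicit confidence widths gives $\widetilde O(\sqrt{\tilde dT})$ (Valko et al., 2013; Kassraie and Krause, 2022). Ash et al. (2022) estimate the widths by regressing on artificial noise. Reductions to regression use inverse gap weighting, tuned with a bound on the regression error (Foster and Rakhlin, 2020; Simchi-Levi and Xu, 2022; Deb et al., 2023).

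**Greedy algorithms.** Greedy play succeeds when contexts are diverse or smoothed (Kannan et al., 2018; Bastani et al., 2021). Otherwise it can have linear regret even on two arms (Banihashem et al., 2023). Li et al. (2026) study exploration induced by regularization during training.

**Exploration from natural noise.** The closest work is Immorlica et al. (2020). They show carefully interlaced subhistories to greedy agents and obtain $\widetilde O(\sqrt T)$ regret for a constant number of arms, without contexts. Subsampling duels (Baransi et al., 2014; Baudry et al., 2020) and batch ensembles (Cassel et al., 2024) also treat the context-free case. The idea that an independent batch overestimates an arm with constant probability comes from this literature, and we use it in Theorem 1. Theorem 2 has no independent batches, only nested prefixes of one history.

**Other ingredients.** Mixtures of past policies appear in Agarwal et al. (2014), and counterfactual counts of past policies in Xu and Zeevi (2020). In both, the policies are computed with explicit exploration terms. Sample splitting goes back to Auer (2002), and regularizing toward a random initialization follows Osband et al. (2018). Lemma 5.2 adapts a standard argument for random walks with moving boundaries (see Denisov et al., 2018).

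## 3 Problem Definition

Let $n,T\ge2$. In round $t\le T$, the learner sees an arm set $X_t=(x_{t,1},\dots,x_{t,n})$, drawn independently from an unknown distribution $\mathcal D$. The arms within a set may be dependent in any way. This covers both the i.i.d. arms of EE-Net and a fixed set of arms.

The learner plays $x_t\in X_t$ and receives
$$r_t=h(x_t)+\eta_t .$$
The unknown function $h$ takes values in $[0,1]$. Given the past and the current arms, $\eta_t$ has mean zero and a law that depends only on $x_t$. With $\Delta_X(x)=\max_{x'\in X}h(x')-h(x)$, the regret is
$$R_T=\mathbb E\sum_{t=1}^T\Delta_{X_t}(x_t).$$

**Notation.** We write $L=\log(nT)$, $y_+=\max\{y,0\}$ and $y_-=(-y)_+$. Ties are broken by a fixed rule. The positive constants $c,C$ may change from line to line. In Theorem 1 and its proof they depend only on $\sigma,\sigma_0,B$ below. Elsewhere they are absolute.

## 4 Proposed Method: SEE-Net

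Time is divided into stages $k=1,\dots,K$. Stage $k$ has $m$ blocks of $4^k$ rounds, and each block produces one checkpoint.

**1) Exploitation net.** The network $f_1$ may be trained in any way on earlier blocks. It is frozen during the current block.

**2) Exploration net.** Let $\phi(x)\in\mathbb R^p$ be a fixed feature map with $\|\phi(x)\|_2\le1$, such as the rescaled gradient of $f_1$ at initialization. The network $f_2(x)=\langle w,\phi(x)\rangle$ is one linear layer on these features. It is randomly initialized and fitted to the residuals of $f_1$ on the current block only.

**3) Decision-maker.** A checkpoint is a stored score $f_1+f_2$. Each round uses one random checkpoint greedily.

> **Algorithm 1 (SEE-Net).** Input: $T$, $m$, a norm bound $B\ge1$, and $\phi$.
>
> Let $K$ be the least integer with $m(4+\dots+4^K)\ge T$. Store $m$ arbitrary checkpoints of weight $1$; these form stage $0$.
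>
> For $k=1,\dots,K$, set $\lambda_k=2^{k-K}$ and repeat the following block $m$ times, stopping after round $T$.
>
> 1. In each of $4^k$ rounds, draw a stored checkpoint with probability proportional to its weight, and play the arm it scores highest.
> 2. Draw $w_0\sim\mathcal N(0,(B^2/\lambda_k)I)$ and compute
> $$\hat w=\arg\min_w\sum_{\tau\in\text{block}}\big(\langle w,\phi(x_\tau)\rangle-(r_\tau-f_1(x_\tau))\big)^2+\lambda_k\|w-w_0\|_2^2 .$$
> 3. Store $f_1+\langle\hat w,\phi\rangle$ with weight $2^k$. Optionally retrain $f_1$.

The checkpoints stored before round $s\ge m$ have total weight of order $\sqrt{ms}$, so step 1 follows the square-root law.

For a fixed set of arms, neither blocks nor random initialization is needed.

> **Algorithm 2 (Follow the Stale Leader).** Play each arm once. In round $t>n$, draw $U_t$ uniformly from $[0,1)$ and put $S_t=\lfloor tU_t^2\rfloor$. If $S_t<n$, play a uniformly random arm. Otherwise, play the arm that had the highest sample mean after $S_t$ rounds.

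**Remark 4.1 (Exploration direction).** Refitting on fresh residuals cancels the old errors of $f_1$. Each checkpoint then errs upward on any given arm with constant probability. An arm that wins a vote this way continues to be sampled for as long as that checkpoint is reused.

**Remark 4.2 (Cost).** SEE-Net solves $O(m\log T)$ least-squares problems and stores that many checkpoints, whereas EE-Net stores $T$. Selecting an arm takes one score evaluation per arm.

## 5 Regret Analysis

### 5.1 Contextual bandits

**Assumption 5.1 (Noise).** For every arm, $\mathbb Ee^{y\eta}\le e^{\sigma^2y^2/2}$ for all real $y$, and $\mathbb E\eta^2\ge\sigma_0^2>0$.

**Assumption 5.2 (Residual).** At the start of each block, there is a $\theta$ with $\|\theta\|_2\le B$ such that $|h(x)-f_1(x)-\langle\theta,\phi(x)\rangle|\le1/T$ for all arms $x$.

The noise may be asymmetric and may vary between arms. With $f_1=0$, Assumption 5.2 covers linear bandits. With gradient features, it is the usual tangent-kernel model of a wide network. Define the effective dimension
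$$\Gamma=1+\log\det(I+T\Sigma),\qquad \Sigma=\mathbb E_{X\sim\mathcal D}\sum_{x\in X}\phi(x)\phi(x)^\top .$$

**Theorem 1.** *Under Assumptions 5.1 and 5.2, there is a constant $C=C(\sigma,\sigma_0,B)$ with the following property. For every $\mathcal D$ and every $m\ge C(\min\{n,\Gamma\}+L)$, SEE-Net satisfies*
$$R_T\le C L^{5/2}\sqrt{m\,\Gamma\,T}.$$

The smallest admissible $m$ gives $\widetilde O(\sqrt{\min\{n,\Gamma\}\Gamma T})$. The choice $m=\lceil nL^2\rceil$ requires no knowledge of $\sigma$, $\sigma_0$ or $\Gamma$. It is admissible unless $nT$ is bounded by a constant, so it gives $\widetilde O(\sqrt{n\Gamma T})$.

**Comparison with existing works.** Up to a logarithm, $\Gamma$ is the population version of $\tilde d$. Our bound is never above the $\widetilde O(\Gamma\sqrt T)$ rate of NeuralUCB and NeuralTS, although those methods also allow adversarial contexts. For fixed $n$ it matches the elimination methods.

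Since $\Gamma\le1+p\log(1+nT)$, for fixed $n$ the bound also matches, up to logarithms, the standard $\Omega(\sqrt{pT})$ lower bound for $T\ge p^2$. That lower bound comes from $p/2$ unrelated two-armed problems (cf. Chu et al., 2011).

**Remark 5.1 (Dimension).** The bound does not involve $p$ or any smallest eigenvalue. If $n$ is fixed and the eigenvalues of $\Sigma$ decay like $j^{-\beta}$ with $\beta>1$, it is $\widetilde O(T^{(\beta+1)/(2\beta)})$. This is always sublinear, while $\Gamma\sqrt T$ is vacuous for $\beta\le2$.

The proof is in Appendix A. It rests on the fact that every checkpoint is nearly as good as its sample size allows.

**Lemma 5.1.** *Under the conditions of Theorem 1, suppose $T>4m$. Let $\pi$ be the greedy policy of a checkpoint from stage $k$, and let $X\sim\mathcal D$ be independent of the run. Then*
$$\mathbb E\,\Delta_X(\pi(X))\le CL^{3/2}\sqrt\Gamma\,2^{-k}.$$

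### 5.2 Checkpoints trained on the full history

**Theorem 2.** *For every $n$-armed bandit with rewards in $[0,1]$ and every $T\ge2$, Algorithm 2 satisfies*
$$R_T\le C\,n\sqrt T\,L^5 .$$

No lower bound on the variance is needed here. The difficulty is that successive checkpoints are strongly dependent, so the best arm can be underestimated for very long stretches. Appendix B shows that past overestimation earns the arm lasting weight. The following lemma then controls the long stretches.

**Lemma 5.2.** *Let $Y_k$ be a random walk from $0$ with i.i.d. centered steps in $[-1,1]$, and let $H_k=\sum_{j=1}^k(Y_j)_+/j$. For all $k\le T$ and $x\ge1$,*
$$\mathbb E\big[(Y_k)_-\mathbf 1\{H_k\le x\}\big]\le CLx .$$

### 5.3 The square-root law is necessary

Take $n=2$. In Algorithm 2, allow any independent variables $S_t\in\{0,\dots,t-1\}$ that are independent of the rewards. Let $\bar R_t$ be the worst-case regret at time $t$ over rewards in $[0,1]$, and put
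$$\Lambda_T(s)=\sum_{t=1}^T\mathbb P(S_t<s).$$
For the square-root law, $\sqrt{sT}\le\Lambda_T(s)\le2\sqrt{sT}$.

**Theorem 3.** *(a) Every law has $\bar R_T\ge cT/\Lambda_T(2)$. In particular, the uniform law has $\bar R_T\ge cT/\log T$.*

*(b) Suppose $\bar R_t\le A\sqrt t$ for all $t\le T$, where $A\ge1$. Then for all $2\le s\le T$,*
$$cA^{-13}\sqrt{sT}\le\Lambda_T(s)\le CA\sqrt{sT}.$$

**Remark 5.2 (All ages matter).** An $\epsilon$-greedy rule uses only the oldest and the newest checkpoint, so it has $\Lambda_T(s)\le s+\Lambda_T(2)$. For polylogarithmic $A$, it cannot satisfy (b) at both $s=2$ and $s=\lceil\sqrt T\rceil$. The uniformly random rounds of Algorithm 2 therefore do not by themselves explain Theorem 2.

## 6 Conclusion

Models trained only to predict can explore at the optimal rate in $T$, provided that old ones are reused according to the square-root law.

The results have limits. For large $n$, Theorems 1 and 2 are a factor of up to $\sqrt n$ above the minimax rates. Theorem 1 needs i.i.d. arm sets, fixed features and non-vanishing noise, and it concerns a modified EE-Net. Theorem 3 concerns sample-mean scores. We do not know whether full-history checkpoints suffice for general features.

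## Appendix A: Proof of Theorem 1

We may assume $m\ge8$. We may also assume $T>4m$, since otherwise $R_T\le T\le2\sqrt{mT}$. Then
$$4^K\le4T/m\le T/2.$$
Let the run continue to the end of stage $K$. Number the checkpoints in order of creation. Checkpoint $i$ has stage $k(i)$, score $g_i$ and greedy policy $\pi_i$. If $k(i)\ge1$, "block $i$" is the block on which it is fitted.

During stage $k\ge1$, the total stored weight is at least $m2^{k-1}$. By Lemma 5.1, a block of that stage has expected regret at most
$$\frac{4^k}{m2^{k-1}}\sum_j2^{k(j)}\,\mathbb E\Delta_X(\pi_j(X))\le C\,2^{k}(K+1)L^{3/2}\sqrt\Gamma .$$
Sum over the $m$ blocks of each stage and over $k\le K$. Since $m2^K\le2\sqrt{mT}$ and $K+1\le CL$, Theorem 1 follows. ∎

It remains to prove Lemma 5.1.

**Design measures.** Let $\mathcal F_{i-1}$ be the history at the start of block $i$. Let $D_j$ be the law of $\phi(\pi_j(X))$ for $X\sim\mathcal D$, with $\pi_j$ held fixed, and put
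$$M_i=\frac1m\sum_{j<i}2^{k(j)}D_j .$$
If $k=k(i)\ge1$, the total mass $|M_i|$ lies in $[2^{k-1},2^{k+1}]$. Given $\mathcal F_{i-1}$, the $4^k$ features $z_\tau=\phi(x_\tau)$ of block $i$ are i.i.d. with law $M_i/|M_i|$.

**Errors.** Let $\widehat V_i=\lambda_kI+\sum_\tau z_\tau z_\tau^\top$. With $\theta$ from Assumption 5.2, define
$$e_i(x)=\phi(x)^\top\widehat V_i^{-1}\Big(\sum_\tau z_\tau\eta_\tau+\lambda_k(w_0-\theta)\Big).$$
By Cauchy–Schwarz, $\sum_\tau|\phi(x)^\top\widehat V_i^{-1}z_\tau|\le\sqrt{4^k/\lambda_k}\le\sqrt T$. The normal equations and Assumption 5.2 therefore give
$$|g_i(x)-h(x)-e_i(x)|\le\zeta:=2/\sqrt T. \tag{A.1}$$

**Widths.** The ridge $\lambda_k$ is too small for $\widehat V_i$ to concentrate, so we work with medians. For $u>0$, hold $M_i$ fixed, let $\Pi$ be an auxiliary Poisson process of intensity $uM_i$, and set
$$V_i(u)=u2^{-K}I+\sum_{z\in\Pi}zz^\top .$$
Let $\omega_i(x;u)$ be the smallest median of $\phi(x)^\top V_i(u)^{-1}\phi(x)$. It is $\mathcal F_{i-1}$-measurable. By superposition of Poisson processes, it is nonincreasing in both $i$ and $u$.

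**Lemma A.1.** *There are constants $c_0\in(0,1)$ and $C_0\ge2$ with the following property. Let $i$ be in a stage $k$ with $4^k\ge C_0L$, and fix an arm $x$. Conditionally on $\mathcal F_{i-1}$:*

*(a) For each integer $\ell\ge C_0L$, with probability at least $1-(nT)^{-2}$,*
$$e_i(x)^2\le(C_0L/\ell)\,\omega_i(x;2^{k-2}/\ell).$$

*(b) With probability at least $c_0$, we have $e_i(x)\ge c_0\sqrt{\omega_i(x;2^{k+2})}$.*

**Lemma A.2.** *Fix a stage $k\ge1$, a number $u>0$, and a realization of the run. There are families $\mathcal C_i$ of arm sets, one for each $i$ in stage $k$, such that every $X$ lies outside at most $\min\{n,8\Gamma\}$ of them, and*
$$q(X):=\frac1m\sum_{i:\,k(i)=k}\mathbf 1\{X\in\mathcal C_i\}\min\{1,\omega_i(\pi_i(X);2u)\}$$
*satisfies $\mathbb E_Xq(X)\le10\Gamma/(u2^k)$.*

**Proof of Lemma 5.1.** We show that a checkpoint's errors are small relative to the gaps, by examining an earlier stage.

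Let checkpoint $j$ be in stage $k'$. Let $k_0$ be the least integer with $\ell':=2^{k_0-4}\ge4C_0L/c_0^2$, so that $2^{k_0}\le CL$. Put $k=k'-k_0$. If $4^k<C_0L$, then $2^{k'}\le CL^{3/2}$ and the claim is trivial. Otherwise, put $\ell=\lceil C_0L\rceil$ and apply Lemma A.2 to stage $k$ with $u=2^{k-3}/\ell$. This gives
$$\mathbb Eq(X)\le80\,\ell\,\Gamma\,4^{-k}. \tag{A.2}$$

Condition on $X$. With probability at least $1-2/T$, the following hold for all $x\in X$.

- **(i)** $e_i(x)^2\le\omega_i(x;2u)$ for all $i$ in stage $k$.
- **(ii)** At least $c_0m/2$ indices $i$ in stage $k$ have $e_i(x)\ge c_0\sqrt{\omega_i(x;2^{k+2})}$.
- **(iii)** $|e_j(x)|\le\frac{c_0}2\sqrt{\omega_j(x;2^{k+2})}$.

Items (i) and (iii) are Lemma A.1(a) with $\ell$ and $\ell'$ respectively; note that $2^{k'-2}/\ell'=2^{k+2}$. For (ii), Lemma A.1(b) shows that the count dominates a $\mathrm{Bin}(m,c_0)$ variable. Hence (ii) fails with probability at most $ne^{-c_0m/8}\le1/T$.

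Work on this event. For $x\in X$, define
$$y(x)=c_0\sqrt{\omega_j(x;2^{k+2})}-\Delta_X(x)-2\zeta .$$
Take an index $i$ counted in (ii). We have $g_i(\pi_i(X))\ge g_i(x)$ and $\omega_i\ge\omega_j$, so (A.1) gives $e_i(\pi_i(X))\ge y(x)$. By (i), it follows that $\omega_i(\pi_i(X);2u)\ge y(x)_+^2$.

The condition on $m$ ensures $\min\{n,8\Gamma\}\le c_0m/4$. So at least $c_0m/4$ of these indices have $X\in\mathcal C_i$, and
$$q(X)\ge(c_0/4)\min\{1,y(x)_+^2\}.$$
Put $\varepsilon=2\sqrt{q(X)/c_0}$. If $\varepsilon<1$, then $y(x)\le\varepsilon$ for every $x\in X$, and (iii) becomes
$$|e_j(x)|\le\tfrac12\big(\Delta_X(x)+\varepsilon+2\zeta\big).$$
Apply this to $\hat x=\pi_j(X)$ and to a best arm $x^*$:
$$\Delta_X(\hat x)\le e_j(\hat x)-e_j(x^*)+2\zeta\le\tfrac12\Delta_X(\hat x)+\varepsilon+4\zeta .$$
Thus $\Delta_X(\hat x)\le2\varepsilon+8\zeta$. This also holds trivially when $\varepsilon\ge1$. By Jensen's inequality and (A.2),
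$$\mathbb E\Delta_X(\hat x)\le C\sqrt{L\Gamma}\,2^{-k}+C/\sqrt T\le CL^{3/2}\sqrt\Gamma\,2^{-k'}.\qquad∎$$

**Proof of Lemma A.1.** Write $z=\phi(x)$ and $\hat v=z^\top\widehat V_i^{-1}z$. We may assume $z\ne0$.

*Noise.* Condition also on the arms played in block $i$. They were chosen without using that block's rewards, so the $\eta_\tau$ are independent. Put
$$a_\tau=z^\top\widehat V_i^{-1}z_\tau,\qquad a^2=\sum_\tau a_\tau^2,\qquad b^2=\lambda_k\|\widehat V_i^{-1}z\|_2^2 .$$
Then $a^2+b^2=\hat v$, and
$$e_i(x)=\xi+BbG+\beta,\qquad \xi=\sum_\tau a_\tau\eta_\tau .$$
Here $G$ is an independent standard Gaussian, and $|\beta|\le Bb$ because $\lambda_k\le1$. Sub-Gaussian tails give $e_i(x)^2\le CL\hat v$ except with probability $(nT)^{-2}/3$.

For the lower bound we use the following consequence of Hölder's inequality, valid for every nonzero centered variable $Z$ with finite fourth moment:
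$$\mathbb EZ_+=\mathbb EZ_-\ge\frac{(\mathbb EZ^2)^{3/2}}{2(\mathbb EZ^4)^{1/2}}. \tag{A.3}$$
Since $\mathbb E\xi^2\ge\sigma_0^2a^2$ and $\mathbb E\xi^4\le Ca^4$, we get $\mathbb E\xi_+\ge ca$. The Paley–Zygmund inequality then gives $\mathbb P(\xi\ge ca)\ge c$. Intersecting with $\{G\ge2\}$ yields $\mathbb P(e_i(x)\ge c\sqrt{\hat v})\ge c$.

*Design.* Let $N=4^k$. The Poisson processes defining $V_i(2^{k-2})$ and $V_i(2^{k+2})$ have mean sizes at most $N/2$ and at least $2N$. Realize them and the block as initial segments of one i.i.d. sequence. By Poisson tail bounds, each inequality in
$$V_i(2^{k-2})\preceq\widehat V_i\preceq V_i(2^{k+2})$$
fails with probability at most $e^{-N/6}$. Hence $\hat v\ge\omega_i(x;2^{k+2})$ with probability at least $1/4$, which proves (b).

For (a), put $\omega=\omega_i(x;2^{k-2}/\ell)$. The matrix $V_i(2^{k-2})$ is a sum of $\ell$ independent copies of $V_i(2^{k-2}/\ell)$. For positive definite $V$, the inequality $z^\top V^{-1}z\le\omega$ is equivalent to $V\succeq zz^\top/\omega$. Each copy satisfies it with probability at least $1/2$. So at least $\ell/4$ copies do, except with probability $e^{-\ell/8}$. In that case $z^\top V_i(2^{k-2})^{-1}z\le4\omega/\ell$. Combining this with the coupling and the tail bound proves (a) for large enough $C_0$. ∎

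**Proof of Lemma A.2.** Put $\lambda=u2^{-K}$. For a finite measure $\mu$, let $V_\mu=\lambda I+\sum zz^\top$, where the sum runs over a Poisson process of intensity $\mu$. Define
$$\Phi(\mu)=\mathbb E\log\det(V_\mu/\lambda).$$
This is nonnegative and nondecreasing in $\mu$. Since $\int zz^\top dD_j\preceq\Sigma$, Jensen's inequality gives
$$\Phi(uM_i)\le\log\det(I+2^{2K+1}\Sigma)\le\Gamma .$$
So the increments $d_i=\Phi(uM_{i+1})-\Phi(uM_i)$ sum to at most $\Gamma$.

Build $V_{\mu+\nu}$ from $V_\mu$ by adding, one at a time, the points of an independent Poisson process $\Pi_\nu$. Adding $z$ raises the log-determinant by at least $\log(1+z^\top(V_{\mu+\nu}-zz^\top)^{-1}z)$. The Mecke formula (Last and Penrose, 2017, Chapter 4) states that, for $F\ge0$,
$$\mathbb E\sum_{z\in\Pi_\nu}F(z,\Pi_\nu-\delta_z)=\int\mathbb EF(z,\Pi_\nu)\,d\nu(z).$$
It follows that
$$\Phi(\mu+\nu)-\Phi(\mu)\ge\int\mathbb E\log\big(1+z^\top V_{\mu+\nu}^{-1}z\big)\,d\nu(z). \tag{A.4}$$

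Define the families as follows.

- If $d_i\le1/8$, let $\mathcal C_i$ contain all arm sets.
- If $d_i>1/8$, let $\mathcal C_i$ contain those $X$ with $\pi_i(X)=\pi_{i'}(X)$ for some $i'<i$ in stage $k$.

The second case occurs at most $8\Gamma$ times. For each $X$, the arm $\pi_i(X)$ is new within the stage at most $n$ times. This proves the counting claim.

Now take $\mu=uM_i$. Let $\nu$ be $u2^k/m$ times the law of $\phi(\pi_i(X))$ restricted to the event $X\in\mathcal C_i$, without normalization. Then $\mu+\nu\le uM_{i+1}$. We claim that, for every arm $x$,
$$\mathbb P\Big(\phi(x)^\top V_{\mu+\nu}^{-1}\phi(x)\ge\tfrac12\omega_i(x;2u)\Big)\ge\tfrac14. \tag{A.5}$$

Suppose $d_i\le1/8$. By Markov's inequality, $\log\det V_{\mu+\nu}-\log\det V_\mu\le1/2$ with probability at least $3/4$. On that event $V_{\mu+\nu}\preceq2V_\mu$. Also, $\phi(x)^\top V_\mu^{-1}\phi(x)\ge\omega_i(x;u)\ge\omega_i(x;2u)$ with probability at least $1/2$. Together these give (A.5).

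Suppose $d_i>1/8$. The definition of $\mathcal C_i$ gives $\nu\le\mu$. We can therefore couple so that $V_{\mu+\nu}\preceq V_i(2u)$, and (A.5) follows again.

Finally, $\frac14\log(1+\omega/2)\ge\frac1{10}\min\{1,\omega\}$ for $\omega\ge0$. So (A.4) and (A.5) give
$$d_i\ge\frac{u2^k}{10m}\,\mathbb E_X\big[\mathbf 1\{X\in\mathcal C_i\}\min\{1,\omega_i(\pi_i(X);2u)\}\big].$$
Summing over the stage completes the proof. ∎

## Appendix B: Proof of Theorem 2

Assume $T>n$, as the claim is otherwise trivial. Let $a_t$ be the arm played in round $t$, and let $*$ be a best arm. After $s\ge n$ rounds, let $g_s$ be the leader, $N_a(s)$ the number of pulls of arm $a$, and $e_a(s)$ its sample mean minus its true mean. Sums over $s$ run from $n$ to $T-1$. Put
$$w_s=\sqrt{s+1}-\sqrt s,\qquad W_a(s)=n^{-1/2}+\sum_{j=n}^sw_j\mathbf 1\{g_j=a\}.$$
Given the first $s$ rounds, arm $a$ is played next with probability $p_a(s)=W_a(s)/\sqrt{s+1}$. Therefore
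$$w_sW_a(s)\le p_a(s)\le2w_sW_a(s), \tag{B.1}$$
and
$$R_T\le n+2\sqrt T\Big(\sqrt n+\mathbb E\sum_sw_s\Delta(g_s)\Big). \tag{B.2}$$
Since $0\le\Delta(g_s)\le e_{g_s}(s)-e_*(s)$, the last sum is at most $O+O'$, where
$$O=\sum_sw_s\,e_{g_s}(s)_+,\qquad O'=\sum_sw_s\,e_*(s)_- .$$

**Good event.** Let $\xi_j\in[0,1]$ be adapted, with conditional means $\bar\xi_j$. Both $\exp\sum_j(\xi_j-2\bar\xi_j)$ and $\exp\sum_j(\bar\xi_j/2-\xi_j)$ are supermartingales. By the maximal inequality for these, and by Hoeffding's inequality, there is an event $\mathcal G$ of probability at least $1-1/T$ on which, for all $a$ and $s$,
$$|e_a(s)|\le C\sqrt{L/N_a(s)},\qquad \sum_{j=n}^{s-1}p_a(j)\le2N_a(s)+CL, \tag{B.3}$$
$$\sum_{j=n}^{s-1}\mathbf 1\{a_{j+1}=*\}\,e_*(j)_+\le2\sum_{j=n}^{s-1}p_*(j)\,e_*(j)_++CL. \tag{B.4}$$
Since $\sum_sw_s\le\sqrt T$, the complement of $\mathcal G$ contributes at most $1$ to the expectation in (B.2).

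**Step 1: overestimation is limited.** By (B.1),
$$\sum_{j=n}^sp_a(j)\ge\sum_{j=n}^s\big(W_a(j)-W_a(j-1)\big)W_a(j)\ge\tfrac12\big(W_a(s)^2-1\big).$$
On $\mathcal G$, (B.3) and $N_a(s)\ge1$ now give $W_a(s)^2\le CL\,N_a(s)$. Hence $|e_a(s)|\le CL/W_a(s)$. As $n^{-1/2}\le W_a(s)\le\sqrt T$, we obtain
$$O\le CL\sum_a\sum_s\frac{W_a(s)-W_a(s-1)}{W_a(s)}\le CnL^2 .$$

**Step 2: overestimating the best arm earns it weight.** Let $Y_k$ be the sum of the first $k$ centered rewards of arm $*$, and define $H_k$ as in Lemma 5.2. The left side of (B.4) equals $H_{N_*(s)-1}$, which is at least $H_{N_*(s)}-1$.

The right side of (B.4) is at most $4W_*(s)O+CL$. This uses (B.1), the monotonicity of $W_*$, and $e_*(j)\le e_{g_j}(j)$. Since $nW_*(s)\ge1$, on $\mathcal G$ we have
$$1+H_{N_*(s)}\le CnL^2\,W_*(s). \tag{B.5}$$

**Step 3: underestimation is limited.** Let $I_s$ indicate that (B.5) holds at time $s$. It is determined by the first $s$ rounds. By (B.1),
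$$\mathbb E[O'\mathbf 1_{\mathcal G}]\le\mathbb E\sum_sI_s\mathbf 1\{a_{s+1}=*\}\frac{e_*(s)_-}{W_*(s)}\le CnL^2\sum_{k=1}^T\frac1k\,\mathbb E\frac{(Y_k)_-}{1+H_k}.$$
Split the range $[0,T]$ of $H_k$ into $[0,1]$ and dyadic intervals. By Lemma 5.2, each piece contributes at most $CL$ to the last expectation, which is therefore at most $CL^2$. So $\mathbb E[O'\mathbf 1_{\mathcal G}]\le CnL^5$, and (B.2) proves the theorem. ∎

**Proof of Lemma 5.2.** Let $v\le1$ be the variance of one step. The case $v=0$ is trivial. Put
$$\tau=\min\{j:H_j>x\},\qquad u=\mathbb E(Y_{\tau\wedge T})_+\le T .$$
The stopped walk is a centered martingale, and its positive part is a submartingale. Hence, for $k\le T$,
$$\mathbb E\big[(Y_k)_-\mathbf 1\{\tau>k\}\big]\le\mathbb E(Y_{\tau\wedge k})_-=\mathbb E(Y_{\tau\wedge k})_+\le u. \tag{B.6}$$
Since $\{\tau>k\}=\{H_k\le x\}$, it suffices to prove $u\le CLx$.

*Bounding $\tau$ in terms of $u$.* Both $(Y_k)_-$ and $\mathbf 1\{H_k\le x\}$ are nonincreasing functions of the independent steps. By Harris's inequality, their covariance is nonnegative. If $vk\ge1$, then $\mathbb EY_k^4\le4(vk)^2$, and (A.3) gives $\mathbb E(Y_k)_-\ge\sqrt{vk}/4$. With (B.6), this yields
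$$\mathbb P(\tau>k)\le4u/\sqrt{vk}\qquad\text{for }1/v\le k\le T.$$
So $Q=v(\tau\wedge T)$ satisfies $\mathbb P(Q>y)\le6u/\sqrt y$ for $y\ge2$. Integrating this tail from $2+u^2$ gives
$$\mathbb EQ^{1/3}\le C(1+u^{2/3}). \tag{B.7}$$

*Bounding $u$ in terms of $\tau$.* By Bernstein's inequality, with probability at least $1-1/T$,
$$|Y_j-Y_{j'}|\le C_1\big(\sqrt{vL|j-j'|}+L\big)\qquad\text{for all }0\le j,j'\le T.$$
On this event, suppose $Y_j=y\ge4C_1L$, and put $D=y^2/(16C_1^2vL)$. Then $Y_{j'}\ge y/2$ for all integers $j'\ge0$ in $[j-D,j]$. Since $Y_0=0$, this forces $D<j$. It follows that $H_j\ge Dy/(2j)$. Thus, for all $j\le T$,
$$(Y_j)_+\le CL+C(L\,vj\,H_j)^{1/3}.$$
Take $j=\tau\wedge T$, where $H_j\le x+1\le2x$. Off the event, use $Y_j\le T$. Then (B.7) gives
$$u\le CL+C(Lx)^{1/3}(1+u^{2/3}),$$
which implies $u\le CLx$. ∎

## Appendix C: Proof of Theorem 3

For $|\Delta|\le1/4$, let $\mathbb P_\Delta$ be the instance in which arm 1 always pays $1/2$ and arm 2 is Bernoulli with mean $1/2+\Delta$. Let $Y_j$ be the number of successes minus failures in the first $j$ outcomes of arm 2. Let $N(s)$ be its number of pulls in the first $s$ rounds. Arm 1 is the strict leader whenever $Y_{N(s)}<0$.

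Each outcome contributes at most $4\Delta^2$ to $\mathrm{KL}(\mathbb P_0\|\mathbb P_\Delta)$. Fix $2\le s\le T$ and write $\Lambda=\Lambda_T(s)$. Note that $\Lambda\ge s$.

**Too much staleness.** Take $\Delta=1/(8\sqrt s)$. Given $S_t<s$, the action in round $t$ depends only on internal randomness and on the first $s$ outcomes of arm 2. By Pinsker's inequality, the laws of these outcomes under $\mathbb P_\Delta$ and $\mathbb P_{-\Delta}$ are within total variation $1/2$. Averaged over the two instances, the action is therefore wrong with probability at least $1/4$. So $\bar R_T\ge\Delta\Lambda/4$, which gives the upper bound in (b).

**Too little staleness.** If $\Lambda>T/8$, the lower bound in (b) is immediate. So is (a), taking $s=2$, because $\bar R_T\ge1$. Assume therefore that $\Lambda\le T/8$, and put
$$k=\lceil2\Lambda\rceil,\qquad\Delta=\frac1{4\sqrt k},\qquad Z=\frac{Y_{N(s)}}{\sqrt s},\qquad G=\min\{1,Z_-\}.$$

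Under $\mathbb P_\Delta$, a walk started at $-y<0$ stays negative for $k$ steps with probability at least $c\min\{1,y/\sqrt k\}$. To see this, put $b=\lceil3\sqrt k\rceil$ and $\rho=(1+2\Delta)/(1-2\Delta)$, so that $\rho^b\le C$. If $y<b$, the walk reaches $-b$ before $0$ with probability
$$\frac{\rho^y-1}{\rho^b-1}\ge\frac{cy}b .$$
From depth at least $b$, its drift over $k$ steps is $\sqrt k/2$. By Kolmogorov's inequality, it then stays negative for $k$ steps with probability at least $1/2$.

Thus, given the first $s$ rounds, the walk is negative at all counts $N(s),\dots,N(s)+k$ with probability at least $c\sqrt{s/k}\,G$. Independently, by Markov's inequality, with probability at least $1/2$ at most $k$ rounds $t\in(s,T]$ have $S_t<s$.

On both events, induction shows that every checkpoint from time $s$ onward prefers arm 1. Arm 2 is then played at most $s+k\le4\Lambda\le T/2$ times, and the regret is at least $\Delta T/2$. Hence
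$$\bar R_T\ge c\,\frac{T\sqrt s}{\Lambda}\,\mathbb E_\Delta G. \tag{C.1}$$

*Part (a).* For $s=2$, the first outcome of arm 2 is a failure with probability at least $1/4$. So $\mathbb E_\Delta G\ge c$, and (C.1) gives $\bar R_T\ge cT/\Lambda_T(2)$. The uniform law has $\Lambda_T(2)\le2+2\log T$.

*Part (b).* Let $\bar N=\mathbb E_0N(s)\ge1$. We first show that $\bar N\ge s/(32A)^2$. This is clear if $\bar N>s/8$. Otherwise $\mathbb P_0(N(s)\ge s/2)\le1/4$. Put $\Delta'=1/(8\sqrt{\bar N})$. The chain rule and Pinsker's inequality give $\mathbb P_{\Delta'}(N(s)<s/2)\ge1/2$. So $A\sqrt s\ge\bar R_s\ge\Delta's/4$, as required.

Given the internal randomness, $N(s)\le s$ is a stopping time for the walk. Optional stopping gives
$$\mathbb E_0Z=0,\qquad \mathbb E_0Z^2=\bar N/s\le1,\qquad\mathbb E_0Z^4\le3.$$
By (A.3), $\mathbb E_0Z_-\ge cA^{-3}$. By Cauchy–Schwarz,
$$(\mathbb E_0Z_-)^2\le\mathbb E_0G\cdot\mathbb E_0\big[Z_-\max\{1,Z_-\}\big]\le2\,\mathbb E_0G .$$
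Apart from internal randomness, $G\in[0,1]$ depends on at most $s\le k$ outcomes. A change of measure and Cauchy–Schwarz therefore give
$$(\mathbb E_0G)^2\le(1-4\Delta^2)^{-s}\,\mathbb E_\Delta G\le2\,\mathbb E_\Delta G .$$
Hence $\mathbb E_\Delta G\ge cA^{-12}$. Substituting this into (C.1) and using $\bar R_T\le A\sqrt T$ gives $\Lambda\ge cA^{-13}\sqrt{sT}$. ∎
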